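\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumerate}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Heavy}{\operatorname{Heavy}}

\title{A dynamic algorithm for approximating matrix coherence\\ to relative error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coherence of a matrix is the largest of its statistical leverage scores. For a matrix with $m$ rows and rank $r$ it can be as small as $r/m$, so a useful estimate must have small relative error. The sum-of-squares trees of quantum-inspired algorithms cannot supply such an estimate with $o(m)$ classical or $o(\sqrt m)$ quantum reads. We show that a different data structure can keep one available at all times. For an $m\times d$ matrix whose rows are overwritten arbitrarily, our deterministic algorithm maintains every leverage score to within $\epsilon$ times the coherence, and hence the coherence to relative error $\epsilon$. An update takes $O(d^2\epsilon^{-1}\log^4 m)$ exact arithmetic operations in the worst case, whatever the condition number. For an $m\times n$ matrix under entry updates that are independent of the algorithm's random choices, a randomized version takes $O(k^2\epsilon^{-1}\log^4 m+\log n)$ operations per update. It is correct with high probability at any given time at which the rank is at most $k$. It extends to the rank-$k$ ridge leverage scores of integer matrices of any rank, at a cost polynomial in $k$, $1/\epsilon$, $\log(mn)$ and the bit length. Under the Orthogonal Vectors Hypothesis, the exponent of $1/\epsilon$ in the deterministic bound is optimal, and the \emph{second} largest leverage score cannot be maintained to relative error in time $m^{1-\gamma}\poly(d,1/\epsilon)$ for any $\gamma>0$.
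{\small
\begin{description}
\item[{\bf Keywords:}] Matrix coherence, Statistical leverage scores, Dynamic data structure, Sample model.
\end{description}}
\end{abstract}

\section{Introduction}\label{sec:intro}
The statistical leverage score of a row measures how strongly that row pulls a least squares fit towards itself. The largest score is called the coherence. For a matrix with $m$ rows and rank $r$ the scores sum to $r$, so the coherence lies between $r/m$ and $1$. Applications depend on its position at the lower end of this range. Hoaglin and Welsch \cite{HW78} flag the rows whose score exceeds $2r/m$. The guarantees for matrix completion \cite{CR09}, the Nystr\"om method \cite{TR10} and uniform row sampling \cite{IW14} deteriorate with the ratio of the coherence to $r/m$. In each case one needs the coherence to relative error.

For a fixed matrix this problem is well understood. Drineas et al.\ \cite{DMMW12} approximate all scores to relative error faster than a QR decomposition, and Clarkson and Woodruff \cite{CW17} do so in nearly input-sparsity time. Other estimators are given by Mohri and Talwalkar \cite{MT10} and, recently, by Palitta and Portaro \cite{PP26}. These methods take time at least linear in $m$, and have to be run again when the matrix changes.

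Quantum algorithms for leverage scores were given by Liu and Zhang \cite{LZ17} and by Shao \cite{Sha23}. Following the dequantization method of Tang \cite{Tan19}, Zuo and Xiang \cite{ZX21} proposed a classical algorithm for a low-rank matrix stored in the trees of \cite{KP17}, which support entry updates in logarithmic time. It estimates one prescribed score to additive error $\epsilon$, at a cost polylogarithmic in the matrix size and polynomial in the rank, the condition number $\kappa$ and $1/\epsilon$. Chepurko et al.\ \cite{CCHLW22} use the same trees to simulate leverage score sampling with an overhead of $\kappa^2$. Neither paper computes the coherence to relative error. In fact these trees do not allow it: already for three columns and $\kappa\le3$, one needs $\Omega(m)$ classical or $\Omega(\sqrt m)$ quantum reads (Proposition \ref{prop:sample}). This leaves the question of whether \emph{any} data structure can provide the coherence at a cost per operation that is polynomial in the rank and polylogarithmic in the size.

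Existing dynamic tools do not answer it. A tree of Gram matrices \cite{GKMV19,BMM23} evaluates and samples leverage scores quickly, but a search for the largest score may visit the whole tree. Dynamic geometric coresets \cite{AHV04} handle such maxima at a cost exponential in the dimension. Van den Brand et al.\ \cite{BLSS20} maintain approximations of all scores when the rows are rescaled slowly. An arbitrary update, however, can change almost every score by a constant factor. Finding the new maximum then resembles a furthest neighbor query in high dimension.

In this paper we answer the question positively, with no dependence on the condition number. There are two main ideas. Firstly, the coherence limits how fast the scores can move. If two matrices of coherence at most $\theta$ differ in $u$ rows, then their score vectors are within $O(u\theta)$ in the $1$-norm, so only $O(u/\epsilon)$ scores differ by more than $\epsilon\theta$. Secondly, a matrix of large coherence may become incoherent after a few updates, and we prepare for this in advance. We delete $O(u)$ rows from a copy of the matrix so that the scores of the copy are close to those of \emph{every} matrix reachable in $O(u)$ updates, each on the scale of its own coherence. One such copy is kept for each $u=2,4,\dots,m$, and each is computed from the next coarser one.

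Several ingredients come from earlier work. The monotonicity of leverage scores and their stability after outlier removal are used in \cite{DV04,CLMMPS15,BHS23}. Searching for large changes over dyadic time intervals is the approach of \cite{BLSS20}. Our count of deleted rows is the filter argument of robust statistics \cite{DKKLMS16}, and the schedule of background computations resembles that of expander pruning \cite{NSW17}.

\begin{Definition}\label{def:scores}
For $A\in\R^{m\times n}$ and $\lambda\ge0$, let
\[
\ell_i^{\lambda}(A)=A_{i,:}(A^TA+\lambda I)^{+}A_{i,:}^T,\qquad c^{\lambda}(A)=\max_{i\in[m]}\ell_i^{\lambda}(A).
\]
For $\lambda=0$ these are the statistical leverage scores and the coherence. For $\lambda=\lambda_k(A):=\|A-A_k\|_F^2/k$ the scores are the rank-$k$ ridge leverage scores of \cite{CMM17}, which are the statistical leverage scores when $\rank(A)\le k$. An \emph{$\epsilon$-table} for $(A,\lambda)$ is a vector $\tilde\ell\in\R^m$, stored in a binary tree of maxima, such that
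\[
|\tilde\ell_i-\ell_i^\lambda(A)|\le\epsilon\, c^\lambda(A)\qquad\text{for all } i\in[m].
\]
\end{Definition}

Here $A_{i,:}$ is the $i$-th row of $A$, $A^+$ is the pseudoinverse, and $A_k$ is a best approximation of rank at most $k$. We write $A=U_A\Sigma_AV_A^T$ for the thin singular value decomposition, and $\|A\|$, $\|A\|_F$ for the spectral and Frobenius norms. The notation $p=(1\pm\eta)q$ means $|p-q|\le\eta q$. The root of an $\epsilon$-table gives, in constant time, a number $(1\pm\epsilon)c^\lambda(A)$ and a row whose score is at least $(1-2\epsilon)c^\lambda(A)$. Our main result is the following.

\begin{Theorem}\label{thm:main}
Fix $m\ge2$, $d\ge1$, $\epsilon\in(0,1)$ and $\lambda\ge0$. Let $A\in\R^{m\times d}$ be initially zero, and let each update overwrite one row with an arbitrary vector. There is a deterministic algorithm (Algorithm \ref{alg:job} of Section \ref{sec:alg}) that holds an $\epsilon$-table for $(A,\lambda)$ after every update. Each update takes $O(d^2\epsilon^{-1}\log^4m)$ exact arithmetic operations in the worst case.
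\end{Theorem}

For fixed $\epsilon$, this is within logarithmic factors of the cost of one rank-one update of $A^TA$. The next theorem treats the setting of \cite{ZX21}, where both dimensions are large and single entries change.

\begin{Theorem}\label{thm:wide}
Fix an integer $k\ge1$ and $\epsilon,\delta\in(0,1)$. Let $A\in\R^{m\times n}$ be initially zero, and let each update add a number to one entry. Assume that the updates do not depend on the random choices of the algorithm. There are randomized algorithms with the following guarantees, each holding with probability at least $1-\delta$ at any given time.
\begin{enumerate}[a)]
\item With $O(k^2\epsilon^{-1}\log^4m+\log n)$ operations per update, the algorithm holds an $\epsilon$-table for $(A,0)$, provided that $\rank(A)\le k$ at that time. The rank at other times is unrestricted.
\item If the entries are always integers of absolute value at most $2^b$, then with $\poly(k,b,1/\epsilon,\log(mn/\delta))$ operations per update the algorithm holds an $\epsilon$-table for $(A,\lambda_k(A))$, whatever the rank of $A$.
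\end{enumerate}
Both operation counts are worst-case bounds.
\end{Theorem}

The Orthogonal Vectors Hypothesis (OVH) concerns two given sets of $N$ vectors in $\{0,1\}^D$. It states that, for every $\gamma>0$, no randomized algorithm decides in time $N^{2-\gamma}\poly(D)$ whether a vector of the first set is orthogonal to a vector of the second. It follows from the randomized Strong Exponential Time Hypothesis \cite{Wil05}.

\begin{Theorem}\label{thm:lower}
Assume OVH and let $\gamma>0$. Consider $m\times d$ matrices with $O(\log m)$-bit integer entries under row updates. No bounded-error randomized algorithm estimates
\begin{enumerate}[a)]
\item the coherence to relative error $\epsilon$ in amortized time $\epsilon^{-1+\gamma}\poly(d,\log m)$ per update and query; or
\item the second largest leverage score to relative error $\epsilon$ in amortized time $m^{1-\gamma}\poly(d,1/\epsilon)$ per update and query.
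\end{enumerate}
\end{Theorem}

Section \ref{sec:model} sets up the model and the data structure. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:analysis} proves Theorems \ref{thm:main} and \ref{thm:wide}, with an application to outlier removal. Section \ref{sec:examples} gives the examples behind the lower bounds, and Section \ref{sec:concl} concludes.

\section{Sample model and data structure}\label{sec:model}
In the sample model of \cite{KP17,Tan19,ZX21}, each row and column is stored in a binary tree. The leaves hold the squares and signs of the entries, and an inner node holds the sum of the squares below it. Two further trees hold the squared row and column norms. We keep the shape of these trees and store Gram matrices in the nodes.

\begin{Assumption}\label{asm:cost}
An exact arithmetic operation or comparison of real numbers has unit cost. So do a pointer operation and, in Theorem \ref{thm:wide}, drawing a uniform integer from a given range.
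\end{Assumption}

Until the end of Section \ref{sec:det} we work in the setting of Theorem \ref{thm:main}. After padding with zero rows, we have $m=2^{h-1}$ for an integer $h\ge2$.

Each update creates a new \emph{item} $x$, which has a position in $[m]$ and a vector $a_x\in\R^d$. It discards the item previously at that position, if there is one. Let $X_t$ be the set of items present after update $t$, with $X_t=\emptyset$ for $t\le0$. Then
\begin{equation}\label{eq:time}
|X_t\setminus X_{t'}|\le|t-t'|\qquad\text{for all integers } t,t'.
\end{equation}
For any finite set $X$ of items, define
\[
G_X=\sum_{x\in X}a_xa_x^T,\qquad M_X=(G_X+\lambda I)^+,\qquad \ell_X(x)=a_x^TM_Xa_x\quad(x\in X).
\]
Let $c(X)$ be the largest of these scores, with $c(\emptyset)=0$. For $S\subseteq X$ we write $\ell_X(S)=\sum_{x\in S}\ell_X(x)$.

Suppose that $X$ has at most one item at each position. Its \emph{Gram tree} is the complete binary tree on the $m$ positions. The leaves hold the items, and each node $v$ holds the sum $G_{X,v}$ of $a_xa_x^T$ over the items below $v$.

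\begin{Lemma}[Gram tree, cf.\ \cite{GKMV19,BMM23}]\label{lem:tree}
\leavevmode
\begin{enumerate}[a)]
\item An item can be inserted or deleted in $O(hd^2)$ operations, leaving the previous tree intact.
\item Given $M\in\R^{d\times d}$ and a node $v$, the sum of $a_x^TMa_x$ over the items below $v$ can be computed in $O(d^2)$ operations.
\item Let $f\ge0$ be a function on $X$ whose sum below any node can be computed in $O(d^2)$ operations. For $K\ge1$, the set
\[
\Heavy(f,K)=\Big\{x\in X:\ f(x)>\frac1K\sum_{y\in X}f(y)\Big\}
\]
has fewer than $K$ elements and can be listed in $O(Khd^2)$ operations.
\end{enumerate}
\end{Lemma}
\begin{proof}
For a), make new copies of the $h$ nodes above the position and share all other nodes \cite{DSST89}. Empty subtrees are represented by a null pointer. The sum in b) is $\Tr(MG_{X,v})$. For c), start at the root and expand a node only if its sum exceeds the threshold. Fewer than $K$ nodes are expanded at each depth. Since $f\ge0$, no element of the set is missed.
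\end{proof}

Tables are stored in the same way, with a maximum and its position in each node. Changing one value takes $O(h)$ operations and leaves the previous table intact. We also use the rank-one update formulas for the pseudoinverse, which cover changes of rank.

\begin{Lemma}[\cite{Mey73}]\label{lem:meyer}
Given $H\in\R^{d\times d}$, $H^+$ and $a\in\R^d$, the matrix $(H\pm aa^T)^+$ can be computed in $O(d^2)$ operations.
\end{Lemma}

Thus the pair $(G_X,M_X)$ can be updated in $O(d^2)$ operations when one item enters or leaves $X$.

\section{Algorithm description}\label{sec:alg}
The algorithm has levels $s=0,1,\dots,h-1$. At level $s$ we always write $u=2^s$. Every $u$ updates, level $s$ produces a \emph{record} of some time $t$. A record consists of a set $Z\subseteq X_t$, its Gram tree, the matrix $M_Z$, a list of $X_t\setminus Z$, and a table $\tilde\ell_Z$ with one value for each item of $Z$. Positions without an item are read as zero.

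A record is computed from an older record of the next higher level, called its \emph{parent}. We compare the scores in two sets $X$ and $Y$ through their union, by means of
\begin{equation}\label{eq:g}
g_{X,Y}(x)=\ell_X(x)-\ell_{X\cup Y}(x)=a_x^T(M_X-M_{X\cup Y})a_x,\qquad x\in X.
\end{equation}
This function is nonnegative by Lemma \ref{lem:exchange} below, so its large values can be found with the Gram tree of $X$. No tree is needed for $X\cup Y$.

\subsection{Trimming Algorithm}
The first subroutine deletes a few items in order to make the sum of the $u$ largest scores small.

\begin{algorithm}[H]
\caption{Trimming.}\label{alg:trim}
\begin{algorithmic}[1]
\REQUIRE The number $u=2^s$, a set $X$, and a parent record with set $P$ and table $\tilde\ell_P$.
\ENSURE A set $Z\subseteq X$ with $|X\setminus Z|<6u$.
\STATE Obtain $Q$ from $P$ by removing the $7u$ items with the largest values of $\tilde\ell_P$. If $|P|\le7u$, let $Q=\emptyset$. Set $Z=X$.
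\WHILE{$|X\setminus Z|<6u$}
\STATE Let $f_Z=g_{Z,P}$ on $Z\cap Q$ and $f_Z=\ell_Z$ on $Z\setminus Q$. Compute $F_Z=\sum_{x\in Z}f_Z(x)$.\label{st:examine}
\STATE For $j=1,2,4,\dots,u$ in turn, list $\Heavy(f_Z,42hj)$. Stop at the first $j$ for which this set has at least $j$ elements.\label{st:search}
\STATE If there is no such $j$, return $Z$.\label{st:early}
\STATE Otherwise delete from $Z$ a batch of exactly $j$ of the listed items.
\ENDWHILE
\STATE Among the sets $Z$ examined in step \ref{st:examine}, return one with the smallest $F_Z$.\label{st:late}
\end{algorithmic}
\end{algorithm}

\begin{remark}
The scores $\ell_Z$ can sum to as much as $d$, and most of this sum may be spread over rows of no interest. A search with $\ell_Z$ would then be too coarse. The function $f_Z$ subtracts this spread-out part and changes each individual score only slightly (Lemma \ref{lem:quiet}).
\end{remark}

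\subsection{Dynamic Coherence Algorithm}
For each level $s$ and each positive multiple $t$ of $u=2^s$ there is a \emph{job} $(s,t)$. It works on $X_t$, and its operations are divided evenly among the updates $t,t+1,\dots,t+u-1$. We also keep the Gram tree of the current matrix and the last $4m$ updated positions. By Lemma \ref{lem:tree}a), the tree of $X_t$ stays available while the job runs.

\begin{algorithm}[H]
\caption{Dynamic coherence algorithm: the job $(s,t)$.}\label{alg:job}
\begin{algorithmic}[1]
\REQUIRE The set $X_t$, the number $u=2^s$ and the accuracy $\epsilon$.
\ENSURE A record with set $Z$ and table $\tilde\ell_Z$.
\STATE Let $t'$ be the largest multiple of $2u$ with $t'\le t-2u$. The parent is the record of job $(s+1,t')$, or the empty record if $s=h-1$ or $t'\le0$. Call its set $P$.\label{st:parent}
\STATE If $s=0$, let $Z=X_t$. Otherwise obtain $Z$ from Algorithm \ref{alg:trim} with $X=X_t$.
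\STATE With $K=13500\,h^2u/\epsilon$, list $\Heavy(g_{Z,P},K)$ and $\Heavy(g_{P,Z},K)$.\label{st:changes}
\STATE Start from the table $\tilde\ell_P$ and delete the items of $P\setminus Z$. Write the exact score $\ell_Z(x)$ for each $x\in Z\setminus P$ and each $x\in Z$ listed in step \ref{st:changes}. The result is $\tilde\ell_Z$.\label{st:write}
\end{algorithmic}
\end{algorithm}

The parent job ends with update $t'+2u-1<t$, so its record is ready when it is needed. Job $(0,t)$ runs entirely within update $t$. Its table is the output of the algorithm at time $t$.

\section{Algorithm Analysis}\label{sec:analysis}
\subsection{Row updates}\label{sec:det}
We begin with the inequality that limits the movement of the scores.

\begin{Lemma}\label{lem:exchange}
Let $X$ and $Y$ be finite sets of items. Then $g_{X,Y}\ge0$ and
\begin{equation}\label{eq:mass}
\sum_{x\in X}g_{X,Y}(x)\le\ell_Y(Y\setminus X).
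\end{equation}
Moreover, every $S\subseteq X\cap Y$ satisfies
\begin{equation}\label{eq:common}
\ell_X(S)\le\big(|S|+|Y\setminus X|\big)\,c(Y).
\end{equation}
\end{Lemma}
\begin{proof}
For $x\in X$, the vector $a_x$ lies in the range of $G_X+\lambda I$. Hence
\[
\ell_X(x)=\max_{v\in\R^d}\big\{2a_x^Tv-v^T(G_X+\lambda I)v\big\}.
\]
So scores do not increase when items are added, and in particular $g_{X,Y}\ge0$. The total $\ell_X(X)$ is the sum of $\sigma/(\sigma+\lambda)$ over the positive eigenvalues $\sigma$ of $G_X$. It does not decrease when items are added, because no eigenvalue does. With $W=X\cup Y$, these two facts give
\[
\sum_{x\in X}g_{X,Y}(x)=\ell_X(X)-\ell_W(W)+\ell_W(Y\setminus X)\le\ell_W(Y\setminus X)\le\ell_Y(Y\setminus X).
\]
Finally, $\ell_X(S)=\ell_W(S)+\sum_{x\in S}g_{X,Y}(x)\le\ell_Y(S)+\ell_Y(Y\setminus X)$, which implies Eq.~\eqref{eq:common}.
\end{proof}

We say that a set \emph{occurs} in a job if it is examined in step \ref{st:examine} of Algorithm \ref{alg:trim} or is the set of the final record.

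\begin{Lemma}\label{lem:sizes}
Every set $Z$ that occurs in job $(s,t)$, with parent set $P$, satisfies $Z\subseteq X_t$ and
\[
|X_t\setminus Z|<6u,\qquad |Z\setminus P|\le15u,\qquad |P\setminus Z|\le9u.
\]
\end{Lemma}
\begin{proof}
The first bound is the loop condition, and is trivial for $s=0$. If $s=h-1$, then $P=\emptyset$ and $|Z|\le m=u$. Otherwise $t-t'\in\{2u,3u\}$, $P\subseteq X_{t'}$ and $|X_{t'}\setminus P|<12u$. By Eq.~\eqref{eq:time},
\begin{align*}
|Z\setminus P|&\le|X_t\setminus X_{t'}|+|X_{t'}\setminus P|\le15u,\\
|P\setminus Z|&\le|X_{t'}\setminus X_t|+|X_t\setminus Z|\le9u.\qedhere
\end{align*}
\end{proof}

To analyze the accuracy, fix a time $T\ge1$ and put
\[
Y=X_T,\qquad\theta=c(Y).
\]
The jobs that start before time $T$ know neither of these. Let $t_0=T$, and obtain $t_{s+1}$ from $t_s$ by the rule for $t'$ in step \ref{st:parent} of Algorithm \ref{alg:job}. Let $Z_s$ be the set produced by job $(s,t_s)$. We put $Z_s=\emptyset$ if $t_s\le0$ or $s=h$. Since $T-t_s\le3(2^s-1)$, Eq.~\eqref{eq:time} and Lemma \ref{lem:sizes} give
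\begin{equation}\label{eq:future}
|X_{t_s}\setminus Y|<3u,\qquad |Y\setminus Z|<9u
\end{equation}
for every set $Z$ that occurs in job $(s,t_s)$.

Let $\tau_u(Z)=\max\{\ell_Z(S):S\subseteq Z,\ |S|\le u\}$ be the sum of the $u$ largest scores in $Z$. We prove the following two statements by downward induction on $s$:
\begin{align}
\tau_{u}(Z_s)&\le900\,hu\theta,\tag{$\mathrm{I}_s$}\\
|\tilde\ell_{Z_s}(x)-\ell_{Z_s}(x)|&\le(1-s/h)\,\epsilon\theta\qquad\text{for all }x\in Z_s.\tag{$\mathrm{II}_s$}
\end{align}
Both are trivial if $s=h$ or $t_s\le0$. In Lemmas \ref{lem:quiet}--\ref{lem:table} we therefore take $s<h$ and $t_s>0$, write $P=Z_{s+1}$, and assume $(\mathrm I_{s+1})$ and $(\mathrm{II}_{s+1})$. For every set $Z$ that occurs in job $(s,t_s)$, the bound $|P\setminus Z|\le9u$ then gives
\begin{equation}\label{eq:lost}
\sum_{x\in Z}g_{Z,P}(x)\le\ell_P(P\setminus Z)\le5\tau_{2u}(P)\le9000\,hu\theta.
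\end{equation}

\begin{Lemma}\label{lem:quiet}
Let $s\ge1$. Every set $Z$ examined in job $(s,t_s)$ satisfies
\[
0\le f_Z(x)\le\ell_Z(x)\le f_Z(x)+21\theta\qquad\text{for all }x\in Z.
\]
\end{Lemma}
\begin{proof}
This is clear for $x\notin Q$. For $x\in Z\cap Q$ we have $f_Z(x)\ge0$ and
\[
0\le\ell_Z(x)-f_Z(x)=\ell_{Z\cup P}(x)\le\ell_P(x).
\]
It remains to show $\ell_P(x)\le21\theta$. Since $Q\ne\emptyset$, the parent is the record of a job at level $s+1$, and $|P\setminus Q|=7u$. Eq.~\eqref{eq:future} at that level gives $|P\setminus Y|<6u$ and $|Y\setminus P|<18u$. So there is a set $S\subseteq(P\setminus Q)\cap Y$ of size $u$, and $\ell_P(S)\le19u\theta$ by Eq.~\eqref{eq:common}. Choose $y\in S$ with $\ell_P(y)\le19\theta$. By $(\mathrm{II}_{s+1})$ and the choice of $Q$,
\[
\ell_P(x)\le\tilde\ell_P(x)+\theta\le\tilde\ell_P(y)+\theta\le\ell_P(y)+2\theta\le21\theta.\qedhere
\]
\end{proof}

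The next lemma is the central step. It shows that trimming reaches the scale of the future coherence $\theta$.

\begin{Lemma}\label{lem:trim}
Statement $(\mathrm I_s)$ holds.
\end{Lemma}
\begin{proof}
For $s=0$ we have $Z_0=Y$ and $\tau_1(Y)=\theta$. For $s\ge1$ we consider the two ways in which Algorithm \ref{alg:trim} can end.

Suppose that it returns $Z$ in step \ref{st:early}. Let $\phi$ be the sum of the $u$ largest values of $f_Z$. For each $j\in\{1,2,4,\dots,u\}$, fewer than $j$ values exceed $F_Z/(42hj)$. In decreasing order, the values in places $j,\dots,2j-1$ thus sum to at most $F_Z/(42h)$. There are at most $h$ choices of $j$, so $42\phi\le F_Z$. On the other hand, $|Z\setminus Q|\le15u+7u$ by Lemma \ref{lem:sizes}. Splitting $F_Z$ between $Z\setminus Q$ and $Z\cap Q$ and using Eq.~\eqref{eq:lost}, we obtain
\[
42\phi\le F_Z\le22\phi+9000\,hu\theta.
\]
Hence $\phi\le450\,hu\theta$, and Lemma \ref{lem:quiet} gives $\tau_u(Z)\le\phi+21u\theta\le471\,hu\theta$.

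Suppose instead that it reaches step \ref{st:late}. Then it has deleted at least $6u$ items. By Eq.~\eqref{eq:future}, fewer than $3u$ of them lie outside $Y$. So some batch, of size $j\le u$, has more than half of its items in $Y$. Let $S$ be the set of these items, and let $Z$ be the set from which the batch was deleted. Each $x\in S$ has $\ell_Z(x)\ge f_Z(x)>F_Z/(42hj)$. By Eqs.~\eqref{eq:common} and \eqref{eq:future},
\[
\frac{F_Z}{84h}\le\ell_Z(S)\le(u+9u)\theta.
\]
The returned set satisfies $F_{Z_s}\le F_Z\le840\,hu\theta$. Lemma \ref{lem:quiet} now gives $\tau_u(Z_s)\le F_{Z_s}+21u\theta\le861\,hu\theta$.
\end{proof}

\begin{Lemma}\label{lem:table}
Statement $(\mathrm{II}_s)$ holds.
\end{Lemma}
\begin{proof}
Write $Z=Z_s$. The values written in step \ref{st:write} of Algorithm \ref{alg:job} are exact. Any other $x\in Z$ lies in $P$, keeps the value $\tilde\ell_P(x)$, and is listed by neither search in step \ref{st:changes}. The sum of $g_{Z,P}$ is bounded by Eq.~\eqref{eq:lost}. By Lemmas \ref{lem:exchange}, \ref{lem:sizes} and \ref{lem:trim},
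\[
\sum_{y\in P}g_{P,Z}(y)\le\ell_Z(Z\setminus P)\le15\tau_u(Z)\le13500\,hu\theta.
\]
By the choice of $K$, both $g_{Z,P}(x)$ and $g_{P,Z}(x)$ lie in $[0,\epsilon\theta/h]$. Therefore
\[
|\ell_Z(x)-\ell_P(x)|=|g_{Z,P}(x)-g_{P,Z}(x)|\le\epsilon\theta/h.
\]
Adding the error in $(\mathrm{II}_{s+1})$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemmas \ref{lem:trim} and \ref{lem:table} complete the induction. Since $Z_0=X_T$, statement $(\mathrm{II}_0)$ says that the output at time $T$ is an $\epsilon$-table.

We now count the operations of job $(s,t)$. If $s<h-1$, the sets $X_t$ and $P$ can differ only at positions updated in $(t',t]$ and at positions in the list of the parent record. If $s=h-1$, there are only $u$ positions in all. In either case $O(u)$ positions have to be inspected. For $s\ge1$, the items of $P\setminus Q$ are found by at most $7u$ extractions of the maximum from $\tilde\ell_P$. Starting from the parent record, $O(u)$ applications of Lemmas \ref{lem:tree}a) and \ref{lem:meyer} then give $M_{X_t}$, $M_{X_t\cup P}$ and, for $s\ge1$, the Gram tree of $X_t\cap Q$. This preparation costs $O(uhd^2)$.

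During Algorithm \ref{alg:trim} we maintain $M_Z$, $M_{Z\cup P}$ and the Gram trees of $Z$ and $Z\cap Q$, at a cost of $O(hd^2)$ per deleted item. The best set so far is saved by copying $O(1)$ matrices and pointers. The sum of $f_Z$ below a node $v$ is
\[
\Tr(M_ZG_{Z,v})-\Tr(M_{Z\cup P}\,G_{Z\cap Q,v}),
\]
so Lemma \ref{lem:tree}c) applies. The costs of the searches in step \ref{st:search} form a geometric series. An iteration that deletes $j$ items therefore costs $O(jh^2d^2)$, and an iteration that ends in step \ref{st:early} costs $O(uh^2d^2)$. Fewer than $7u$ items are deleted, so trimming costs $O(uh^2d^2)$ in total.

Steps \ref{st:changes} and \ref{st:write} of Algorithm \ref{alg:job} cost $O(Khd^2)=O(uh^3d^2/\epsilon)$, which dominates. This bound holds for every input, so the job finishes on time if it receives $O(h^3d^2/\epsilon)$ operations in each of its $u$ updates. At most one job per level is active. Hence an update costs $O(h^4d^2/\epsilon)$.
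\end{proof}

\begin{remark}
Only $O(h)$ trees are in use at any time, so the live data occupy $O(md^2\log m)$ words. Apart from temporary values, every stored real number is an entry of some $a_x$, $G_X$ or $M_X$, or a score $\ell_X(x)$, where $|X|\le2m$. For $\lambda=0$ and $b$-bit integer entries, these are fractions of $\poly(d,b,\log m)$ bits, however long the update sequence is. The bit cost of an update is then $\epsilon^{-1}\poly(d,b,\log(m/\epsilon))$.
\end{remark}

One application is the repeated removal of high-leverage rows, as in \cite{DV04}. Take $\lambda=0$. For $\theta>0$, let $\mathcal C_\theta$ be the union of all sets of rows of $A$ that have coherence at most $\theta$. Scores do not increase when rows are added, so $\mathcal C_\theta$ is itself such a set. All the sets $\mathcal C_\theta$ can be approximated together.

\begin{Corollary}\label{cor:peel}
Let $A\in\R^{m\times d}$ have nonzero rows, and let $\epsilon\in(0,1)$. In $O(md^2\epsilon^{-1}\log^4m)$ operations one can deterministically order the rows so that, for every $\theta>0$, some possibly empty suffix $S$ of the order satisfies $\mathcal C_\theta\subseteq S\subseteq\mathcal C_{(1+\epsilon)\theta}$.
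\end{Corollary}
\begin{proof}
Insert the rows, using accuracy $\epsilon/4$. Then repeatedly overwrite with zero the row with the largest table value. Its score is at least $1-\epsilon/2\ge1/(1+\epsilon)$ times the current coherence. Let $S$ be the set of rows that remain just before the first removal of a row of score at most $\theta$, with $S=\emptyset$ if there is no such removal. Then $c(S)\le(1+\epsilon)\theta$. As long as all rows of $\mathcal C_\theta$ remain, each has score at most $\theta$. So none of them is removed earlier.
\end{proof}

\subsection{Entry updates}
To prove Theorem \ref{thm:wide}, we apply Theorem \ref{thm:main} to $B=A\Pi$ for a random $\Pi\in\R^{n\times d}$. Adding $\Delta$ to $A_{i,j}$ adds $\Delta\Pi_{j,:}$ to row $i$ of $B$, which is one row update. A row of $\Pi$ is drawn when it is first needed and kept in a balanced search tree. This costs $O(d+\log n)$ further operations per update.

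\begin{Lemma}[\cite{CNW16}]\label{lem:cnw}
There is an absolute constant $C_0$ with the following property. Let $\eta,\delta\in(0,1/2)$ and $q\ge1$, and let $C$ be a matrix with $n$ columns, $\|C\|\le1$ and $\|C\|_F^2\le q$. Let $\Pi\in\R^{n\times d}$ have independent uniform entries $\pm d^{-1/2}$, where $d\ge C_0(q+\log(1/\delta))/\eta^2$. Then $\|C\Pi\Pi^TC^T-CC^T\|\le\eta$ with probability at least $1-\delta$.
\end{Lemma}

We need the sketch to preserve even very small ridge leverage scores to relative error. The second assertion below is a form of projection-cost preservation \cite{CEMMP15}, and we include its short proof.

\begin{Lemma}\label{lem:sketch}
Let $\rank(A)>k$, $\lambda=\lambda_k(A)$ and $\eta\in(0,1/10)$. Let $\Pi$ be as in Lemma \ref{lem:cnw}, with $d$ at least a sufficiently large constant times $(k+\log(m/\delta))/\eta^2$. With probability at least $1-\delta$, the matrix $B=A\Pi$ satisfies
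\[
\ell_i^\lambda(B)=(1\pm\eta)\,\ell_i^\lambda(A)\quad\text{for all }i\in[m],\qquad\lambda_k(B)=(1\pm5\eta)\,\lambda.
\]
\end{Lemma}
\begin{proof}
We apply Lemma \ref{lem:cnw} to at most $2m$ matrices and take a union bound. A zero row of $A$ has score zero in both $A$ and $B$. For a nonzero row $i$, the matrix $H_i(A)=AA^T+\lambda(I-e_ie_i^T)$ is positive definite. From $1-\ell_i^\lambda(A)=\lambda[(AA^T+\lambda I)^{-1}]_{i,i}$ we obtain
\begin{equation}\label{eq:odds}
\min_{z:\,z_i=1}z^TH_i(A)z=\frac{\lambda}{1-\ell_i^\lambda(A)}-\lambda=\lambda\,\frac{\ell_i^\lambda(A)}{1-\ell_i^\lambda(A)}.
\end{equation}
The same identity holds for $B$.

Let $C=H_i(A)^{-1/2}A$, so that $\|C\|\le1$. The matrix $C^TC-A^T(AA^T+\lambda I)^{-1}A$ is positive semidefinite, with rank at most one and norm at most one. The subtracted matrix has trace at most $k+\|A-A_k\|_F^2/\lambda=2k$. Thus $\|C\|_F^2\le2k+1$. With $E=BB^T-AA^T=H_i(B)-H_i(A)$, Lemma \ref{lem:cnw} gives
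\begin{equation}\label{eq:E}
\pm E\preceq\eta H_i(A)\preceq\eta(AA^T+\lambda I).
\end{equation}
So the quantity in Eq.~\eqref{eq:odds} is preserved to a factor $1\pm\eta$. The map $w\mapsto w/(1+w)$ is increasing, concave and zero at zero. Hence the score is preserved to the same factor.

For the second assertion, put $\rho=k\lambda$. Let $\Phi_A$ and $\Phi_B$ be the orthogonal projections onto top $k$-dimensional left singular subspaces of $A$ and $B$. Let $\Phi$ project onto the sum of these two subspaces. Lemma \ref{lem:cnw}, applied to each normalized nonzero row of $(I-\Phi_A)A$, gives $|\Tr((I-\Phi_A)E)|\le\eta\rho$. In particular $\|B-B_k\|_F^2\le(1+\eta)\rho$.

Now put $\rho'=\|(I-\Phi_B)A\|_F^2\ge\rho$. The projections $\Phi-\Phi_A\preceq I-\Phi_A$ and $\Phi-\Phi_B\preceq I-\Phi_B$ have rank at most $k$. By Eq.~\eqref{eq:E},
\[
|\Tr((\Phi-\Phi_A)E)|\le2\eta\rho,\qquad|\Tr((\Phi-\Phi_B)E)|\le\eta(\rho'+\rho).
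\]
Since $I-\Phi_B=(I-\Phi_A)-(\Phi-\Phi_A)+(\Phi-\Phi_B)$, we conclude that
\[
\|B-B_k\|_F^2=\rho'+\Tr((I-\Phi_B)E)\ge(1-\eta)\rho'-4\eta\rho\ge(1-5\eta)\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:wide}]
Fix a time. By assumption, the matrix $A$ at that time is independent of $\Pi$.

a) Take $d=k$, and draw the entries of $\Pi$ independently and uniformly from $\{1,\dots,\lceil k/\delta\rceil\}$. Let $r=\rank(A)\le k$; the case $r=0$ is trivial. The determinant of the first $r$ columns of $V_A^T\Pi$ is a nonzero polynomial of degree $r$ in the entries of $\Pi$. By the Schwartz--Zippel lemma, it vanishes with probability at most $\delta$. If it does not vanish, then $A$ and $B$ have the same column space, and so the same leverage scores. Theorem \ref{thm:main} with $\lambda=0$ gives the claim.

b) Let $\eta$ be a rational number of order $\epsilon$, with a sufficiently small constant. Take $\Pi$ as in Lemma \ref{lem:sketch}, with $d$ a perfect square so that $B$ is rational. Put $R=mn4^b\ge\|A\|_F^2$. If $\rank(A)>k$, then some minor of order $k+1$ is a nonzero integer. The product of the $k+1$ largest singular values of $A$ is then at least one, and therefore
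\[
R^{-k}/k\le\lambda_k(A)\le R.
\]
Run copies of the algorithm of Theorem \ref{thm:main} on $B$ with accuracy $\eta$: one for $\lambda=0$, and one for each power of $1+\eta$ in $[R^{-k}/(2k),2R]$. There are $O(k\eta^{-1}\log R)$ copies.

After each update, compute the rank of the $d\times d$ matrix $B^TB$. If it is at most $k$, output the table for $\lambda=0$. Otherwise compute the eigenvalues of $B^TB$ to additive error $\eta R^{-k}/d$, which takes polynomial time. Use them to estimate $\lambda_k(B)$, and output the table of the nearest positive parameter $\lambda'$.

If $\rank(A)\le k$, then Lemma \ref{lem:cnw} with $C=V_A^T$ shows that, with probability at least $1-\delta$, the matrices $A$ and $B$ have the same column space. The output is then correct. If $\rank(A)>k$, let $\lambda=\lambda_k(A)$. On the event of Lemma \ref{lem:sketch} we have $\rank(B)>k$ and $\lambda'=(1\pm O(\eta))\lambda$. The matrices $B^TB+\lambda'I$ and $B^TB+\lambda I$ then agree to a factor $1\pm O(\eta)$ in the semidefinite order. It follows that $\ell_i^{\lambda'}(B)=(1\pm O(\eta))\ell_i^\lambda(A)$ for all $i$. The output table thus has error $O(\eta)c^\lambda(A)\le\epsilon c^\lambda(A)$.
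\end{proof}

\section{Hard examples}\label{sec:examples}
The first example shows why the data structure has to be changed. It is a reduction from unstructured search, as is the quantum lower bound for the coherence in \cite{Sha23}.

\begin{Example}\label{ex:signs}
Let $m=3N$ with $N\ge6$. Let $A^{(0)}$ consist of $N$ copies of each of the rows $v_1=(-1,1,1)$, $v_2=(1,-1,1)$ and $v_3=(1,1,-1)$. For $i\in[m]$, obtain $A^{(i)}$ by changing the entry $-1$ in row $i$ to $1$.
\end{Example}

\begin{Proposition}\label{prop:sample}
The matrices of Example \ref{ex:signs} have condition number at most $3$. Suppose that an algorithm accesses them only through the sum-of-squares trees of the sample model, and estimates their coherence to relative error $1/4$ with probability at least $2/3$. Then it makes $\Omega(m)$ reads, or $\Omega(\sqrt m)$ if it may read in quantum superposition.
\end{Proposition}
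\begin{proof}
The Gram matrix of $A^{(0)}$ has eigenvalues $N,4N,4N$. Passing to $A^{(i)}$ moves each of them by at most $3$, and $(4N+3)/(N-3)\le9$. All scores of $A^{(0)}$ equal $1/N$. The changed row of $A^{(i)}$ is $v_1+v_2+v_3$. Computing in the basis $v_1,v_2,v_3$, its score is $q/(1+q)$ with $q=2/N+1/(N-1)$. This is at least $3/(N+3)\ge2/N$.

The algorithm therefore decides whether none or one of $m$ given signs has been changed. All sums of squares are the same in every case, so a read reveals at most one sign. The classical and quantum \cite{BBBV97} lower bounds for search now apply.
\end{proof}

The second example applies to every data structure.

\begin{Example}\label{ex:ov}
Let $x_1,\dots,x_N\in\{0,1\}^D$ and $d=2D$. For each $i\in[N]$, take the following rows:
\begin{itemize}
\item the data row $a_i=(x_i,\mathbf 1-x_i)$, which has exactly $D$ ones;
\item the row $e_j-e_l$ for each pair $j<l$ in the support of $a_i$;
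\item $D$ copies of $e_j$ for each $j$ outside the support of $a_i$.
\end{itemize}
The rows for one index $i$ have Gram matrix $DI$, so all rows together have Gram matrix $NDI$. Add one query row $(wy,0)$, where $y\in\{0,1\}^D$ and $w$ is a positive integer. The number of rows is $m=\Theta(ND^2)$.
\end{Example}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We may assume $\gamma<1$. Take an instance of the orthogonal vectors problem with first set $\{x_1,\dots,x_N\}$. We may assume that $N\ge3$ and that no vector is zero. After appending zero coordinates, we may also assume that $D\ge4$ and that $\|y\|^2\le D/2$ for every $y$ in the second set.

Build the matrix of Example \ref{ex:ov} by row updates. For each $y$ in the second set, overwrite the query row and ask one query. This makes $O(ND^2)$ operations. By the Sherman--Morrison formula, the scores of $a_i$ and of the query row are, respectively,
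\begin{equation}\label{eq:ov}
\frac1N\left(1-\frac{w^2\langle x_i,y\rangle^2}{D\,(ND+w^2\|y\|^2)}\right)
\qquad\text{and}\qquad
\frac{w^2\|y\|^2}{ND+w^2\|y\|^2}.
\end{equation}
Every other row has score at most $2/(ND)\le1/(2N)$.

a) Take $w=1$ and $\Delta=1/(2ND^2)$. The query row has score at most $1/(2N)$. By Eq.~\eqref{eq:ov}, the coherence is $1/N$ if some $x_i$ is orthogonal to $y$, and at most $(1-\Delta)/N$ otherwise.

b) Take $w=ND$ and $\Delta=1/D^2$. The query row has score at least $1/2$, which is the largest. By Eq.~\eqref{eq:ov}, the second largest score is $1/N$ if some $x_i$ is orthogonal to $y$, and at most $(1-\Delta)/N$ otherwise.

In both parts, relative error $\epsilon=\Delta/2$ distinguishes the two cases. The median of $O(\log N)$ independent copies answers all $N$ queries correctly with probability at least $2/3$. Either of the stated time bounds would then solve the instance in time $N^{2-\gamma}\poly(D,\log N)$, contrary to OVH.
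\end{proof}

\section{Conclusions}\label{sec:concl}
Zuo and Xiang \cite{ZX21} estimate individual leverage scores of a low-rank matrix to additive error, at a cost polylogarithmic in the matrix size and polynomial in the condition number. Their trees cannot give the coherence to relative error at such a cost, even to a quantum algorithm. We have shown that a classical data structure can maintain it, with worst-case updates that are polynomial in the rank and $1/\epsilon$, polylogarithmic in the size, and independent of the condition number. As in the sample model, the matrix must first be loaded through updates. The gain over static methods is that the answer is ready after each one. Under OVH, no comparable result holds for the second largest score.

Some questions remain open. We do not know whether the factor $d^2$ in Theorem \ref{thm:main} is necessary, or whether Theorem \ref{thm:wide} holds for adaptively chosen updates. The constants and logarithmic factors have not been optimized, and we report no numerical experiments. Our analysis uses exact arithmetic, so a floating-point implementation would need its own stability analysis.

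\end{document}
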